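# Non-Adaptive Testing for Correlation Clustering: The Optimal Trade-off between Tolerance and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete graph with $(+)$ and $(-)$ labels is clusterable if its correlation clustering cost is zero. We study how many labels must be read to distinguish graphs that are $\delta$-close to clusterable from graphs that are $\varepsilon$-far, when all queries are chosen in advance. The tester of Deng, Gao, He and Wang makes $O(1/\varepsilon^2)$ such queries for $\delta=O(\varepsilon^2)$. Bonchi, García-Soriano and Kutzkov obtain the same bound for $\delta=\varepsilon/5$, and Goldreich and Ron showed that the right exponent for $\delta=0$ is $4/3$. We prove that the non-adaptive query complexity is
$$\Theta\big(\varepsilon^{-4/3}+\sqrt{\delta}/\varepsilon^{2}\big)\qquad\text{for every }0\le\delta\le\varepsilon/5,$$
with no logarithmic gap and with matching running time. In particular, tolerance $\varepsilon/5$ costs $\Theta(\varepsilon^{-3/2})$ queries. We also show that at this tolerance, a tester that reads a random induced subgraph needs $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ queries.

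## 1 INTRODUCTION

The input to correlation clustering (Bansal et al., 2002) is a labeled complete graph $G=(V,E^+\cup E^-)$ on $n$ vertices. A partition of $V$ pays one unit for every $(+)$ edge that it cuts and for every $(-)$ edge that it leaves uncut. Let $\mathsf{OPT}$ be the least cost of a partition, and let $\mathrm{dist}(G)=\mathsf{OPT}/\binom n2$. A *$(\delta,\varepsilon)$-tester* queries edge labels, accepts if $\mathrm{dist}(G)\le\delta$, and rejects if $\mathrm{dist}(G)\ge\varepsilon$, each with probability at least $2/3$. The *tolerance* $\delta$ is the amount of noise that an acceptable input may contain.

The main theorem of Deng et al. (2026) gives a $(C\varepsilon^2,\varepsilon)$-tester with $O(1/\varepsilon^2)$ queries, for a small constant $C$. The tester is *non-adaptive*: its queries do not depend on earlier answers, so all labels can be collected in one batch. It is moreover *canonical*, meaning that it reads the subgraph induced by a uniformly random vertex set.

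Two earlier results are stronger, in different respects. Bonchi et al. (2013, Corollary 3.5) give a non-adaptive $(\varepsilon/5,\varepsilon)$-tester with $O(1/\varepsilon^2)$ queries. Goldreich & Ron (2011) treat $\delta=0$, where the complexity is $\widetilde\Theta(\varepsilon^{-4/3})$ without adaptivity and $\widetilde\Theta(1/\varepsilon)$ with it. For non-adaptive testers with tolerance linear in $\varepsilon$, these results leave the exponent anywhere between $4/3$ and $2$.

### 1.1 OUR CONTRIBUTIONS

We show that this exponent is $3/2$, and we determine the complexity at every smaller tolerance. Table 1 summarizes the bounds.

Table 1: Non-adaptive testing of clusterability.

| Reference | Tolerance $\delta$ | Queries |
|---|---|---|
| Deng et al. (2026) | $C\varepsilon^2$ | $O(\varepsilon^{-2})$ |
| Bonchi et al. (2013) | $\varepsilon/5$ | $O(\varepsilon^{-2})$ |
| Goldreich & Ron (2011) | $0$ | $\widetilde\Theta(\varepsilon^{-4/3})$ |
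| **This paper** | $\varepsilon/5$ | $\Theta(\varepsilon^{-3/2})$ |
| **This paper** | any $\delta\le\varepsilon/5$ | $\Theta(\varepsilon^{-4/3}+\sqrt\delta/\varepsilon^2)$ |

Our main result improves both the tolerance and the query bound of Deng et al.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $0\le\delta\le\varepsilon/5$. There is a non-adaptive randomized algorithm with the following guarantees on every labeled complete graph $G$.*

- *If $\mathrm{dist}(G)=0$, it outputs "YES" with probability $1$.*
- *If $\mathrm{dist}(G)\le\delta$, it outputs "YES" with probability at least $0.9$.*
- *If $\mathrm{dist}(G)\ge\varepsilon$, it outputs "NO" with probability at least $0.9$.*

*Its query complexity and running time are $O(\varepsilon^{-4/3}+\sqrt\delta/\varepsilon^2)$.*

The proof approximates $\mathsf{OPT}$ by a sum over positive edges, in which each term depends only on how the neighborhoods of the two endpoints overlap. Comparing two neighborhoods of density $1/T$ takes about $T$ queries. A non-adaptive tester must make them without knowing which pairs are positive. We therefore share the work. Querying $O(\sqrt T)$ vertices against one list of $O(T)$ vertices compares $T$ pairs with $O(T^{3/2})$ queries. Among the pairs whose neighborhoods are this sparse, only $O(1)$ are positive on average, so the sharing increases the variance by only a constant factor.

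The bound is optimal, even for testers that may reject clusterable graphs.

**Theorem 2.** *Let $0\le\delta<\varepsilon\le1/10$. For all sufficiently large $n$, every non-adaptive $(\delta,\varepsilon)$-tester makes $\Omega(\varepsilon^{-4/3}+\sqrt\delta/\varepsilon^2)$ queries.*

The first term is due to Goldreich & Ron (2011), and the second is new. Together, the two theorems show that tolerance is free up to $\delta=\Theta(\varepsilon^{4/3})$, after which the complexity grows as $\sqrt\delta$.

Finally, no sharper analysis of a canonical tester could yield Theorem 1.

**Theorem 3.** *Let $0<\delta<\varepsilon\le1/10$. For all sufficiently large $n$, every canonical $(\delta,\varepsilon)$-tester samples $\Omega\big(\delta/(\varepsilon^2\log(1/\varepsilon))\big)$ vertices. For $\delta=\Omega(\varepsilon)$, it therefore makes $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ queries.*

**Further Comparison with Related Work.** Adriaens & Apers (2023) gave a tolerant tester with $\widetilde O(\varepsilon^{-7})$ queries. Goldreich & Ron (2011) proved that an $\varepsilon$-far graph has $\Omega(\varepsilon^2n^3)$ triangles with exactly one $(-)$ edge, and Lu et al. (2026) found the best constant. Our Lemma 3.4 uses a version of this fact for low-degree vertices, which we prove directly.

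Several of our tools come from earlier work. Neighborhood overlap underlies the clustering algorithms of Cohen-Addad et al. (2021) and Davies et al. (2023). Measuring overlap by first hits in a shared random list is min-wise hashing (Broder, 1997). The rounding in Lemma 3.1 is related to the Pivot algorithm (Ailon et al., 2008) and its truncated versions (Behnezhad et al., 2022).

Both lower bounds use the gadget of Goldreich & Ron (2011), two cliques versus a biclique. They also use the principle that these can be distinguished only by querying a cycle (see also Bogdanov & Trevisan, 2004). Theorem 3 adds the moment-matching method from distribution testing (Raskhodnikova et al., 2009; Wu & Yang, 2016).

## 2 PRELIMINARIES

**Notation.** Set $A(u,v)=1$ if $u=v$ or $uv\in E^+$, and $A(u,v)=0$ otherwise. An ordered pair with $A(u,v)=1$ is *positive*. Let $N(u)=\{v:A(u,v)=1\}$ and $d(u)=|N(u)|/n$. Note that $u\in N(u)$. Define
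$$U(u,v)=\frac{|N(u)\cup N(v)|}{n},\qquad r(u,v)=\frac{|N(v)\setminus N(u)|}{|N(u)\cup N(v)|},\qquad c(u,v)=\frac{|N(u)\cap N(v)|}{|N(u)\cup N(v)|}.$$
Then $r(u,v)+r(v,u)+c(u,v)=1$. We omit the arguments $(u,v)$ when they are clear. Inside expectations, vertices are independent and uniform. Since $U\ge d(u)$,
$$\mathbb E[A/U]\le\mathbb E[A/d(u)]=1.\tag{1}$$

Sampling a vertex and querying a label take unit time. We assume $n\ge100$, since smaller inputs can be solved exactly in constant time.

**Definition 1** (Blocks). An *$(a,L)$-block* consists of independent uniform vertices $u_1,\dots,u_a$ and $v_1,\dots,v_a$, together with independent uniform *witnesses* $w_1,\dots,w_L$. Its $a^2+2aL$ queries are all pairs $(u_i,v_j)$, $(u_i,w_t)$ and $(v_j,w_t)$.

Our algorithms query only blocks whose dimensions are fixed in advance, so they are non-adaptive. We call an integer $D\ge1$ *admissible* if $D+1$ is a power of two.

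## 3 UPPER BOUND FOR TOLERANT TESTING OF CLUSTERABILITY

### 3.1 A LOCAL PROXY FOR THE COST

On the triangle $\{r,c\ge0,\ r+c\le1\}$, define
$$g(r,c)=(1+r)\min(r/2,\,c)+r^2/2,\qquad f(r,c)=r+g(r,c).$$
Using each argument of the minimum in turn gives
$$g\le r/2+r^2\qquad\text{and}\qquad g\le(1-r^2)+r^2/2\le1.\tag{2}$$
Hence $r\le f\le\min(5r/2,\,2)$. Put
$$\Phi=\mathbb E[A\cdot f(r,c)],\qquad J=\mathbb E[A\cdot r].$$

**Lemma 3.1.** $\mathsf{OPT}\le n^2\Phi\le\frac{37}{8}\mathsf{OPT}$.

The proof is in Appendix A. Since $n\ge100$ and $J\le\Phi\le5J/2$, the lemma gives
$$0.495\,\mathrm{dist}(G)\le\Phi\le\tfrac{37}{16}\,\mathrm{dist}(G),\qquad 0.198\,\mathrm{dist}(G)\le J\le3\,\mathrm{dist}(G).\tag{3}$$

### 3.2 ESTIMATING THE PROXY

Fix a constant integer $k\ge1$ and a function $h$ from the triangle to $[0,2]$ with $h(0,c)=0$ for all $c$. We will use $h=f$ and $h(r,c)=r$.

Consider a pair $(u,v)$ and an infinite sequence of independent uniform witnesses. A *hit* is a witness in $N(u)\cup N(v)$. The *stopping time* $t(u,v)$ is the position of the $k$-th hit. Let $\hat r$ and $\hat c$ be the fractions of the first $k$ hits that lie in $N(v)\setminus N(u)$ and in $N(u)\cap N(v)$, respectively. The *score* of the pair is $Y=A(u,v)\,h(\hat r,\hat c)$. Given $(u,v)$, the score is independent of $t$, and $\mathbb E[t]=k/U$. Define
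$$\mu_D=\mathbb E\big[Y\cdot\mathbf 1[t\le D]\big].$$

---

**Algorithm 1. An estimator for $\mu_D$**

**Input:** The graph $G$; parameters $k,h,\varepsilon$; an admissible $D$.

1. For $T=1,2,4,\dots,(D+1)/2$, let $a_T=\lceil\sqrt T\rceil$ and $R_T=\lceil3\cdot10^6k/(\varepsilon T)\rceil$. Query $R_T$ independent $(a_T,2T-1)$-blocks.
2. In each block, let $X$ be the total score of the pairs $(u_i,v_j)$ with stopping time in $[T,2T)$. Let $\overline X_T$ be the average of $X$ over the $R_T$ blocks.
3. Return $\hat\mu=\sum_T\overline X_T/a_T^2$.

---

**Lemma 3.2.** *Algorithm 1 uses $O(\sqrt D/\varepsilon+D^{3/2})$ queries and time. With probability at least $0.96$,*
$$|\hat\mu-\mu_D|<0.01\max(\mu_D,\varepsilon).$$
*If $G$ is clusterable, then $\hat\mu=0$ always.*

*Proof.* A block at level $T$ has $O(T^{3/2})$ queries, and $\sum_TR_TT^{3/2}=O(\sqrt D/\varepsilon+D^{3/2})$. For each $u_i$ and $v_j$, store the positions of the first $k$ witnesses in its neighborhood, or all of them if there are fewer. Merging two such lists processes a pair in $O(k)$ time. In a clusterable graph, the endpoints of a positive pair have equal neighborhoods, so all scores vanish.

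The intervals $[T,2T)$ partition $\{1,\dots,D\}$, so $\mathbb E[\hat\mu]=\mu_D$. To bound the variance, consider one block at level $T$ and write $a=a_T$.

Condition on $u_1,v_1$, on their stopping time $t\in[T,2T)$, and on the positions and identities of their first $k$ hits. This fixes their score. Let $M=N(u_1)\cup N(v_1)$ and $U=|M|/n$. The other witnesses before position $t$ are now independent and uniform on $V\setminus M$. The vertices $u_i,v_j$ with $i,j\ge2$ are unaffected by the conditioning.

We bound the conditional expected number of positive pairs with stopping time at least $T$. Pairs with $i=1$ or $j=1$ contribute at most $1+2(a-1)U$.

For $i,j\ge2$, fix $u_i$ and put $y=|N(u_i)\setminus M|/n$. The pair is positive with probability at most $U+y$ over $v_j$. For its stopping time to be at least $T$, fewer than $k$ of the first $T-1$ witnesses can lie in $N(u_i)$. This last event is independent of $v_j$; call its probability $\pi$.

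We claim that $y\pi\le2k/T$. This is trivial if $T<2k$ or $y=0$. Otherwise, at least $T-k$ of the first $T-1$ witnesses are uniform on $V\setminus M$, and each of them lies in $N(u_i)$ with probability at least $y$. Markov's inequality for the time of the $k$-th success gives $\pi\le k/(y(T-k+1))$, which proves the claim.

Each pair with $i,j\ge2$ therefore contributes at most $U+2k/T$. Scores are at most $2$, and $(a-1)^2\le T\le t$. So the conditional expectation of $X$ is at most
$$2\big(1+2\sqrt T\,U+TU+2k\big)\le6(k+tU).$$
By symmetry among the $a^2$ pairs,
$$\mathbb E[X^2]\le6a^2\,\mathbb E\big[Y(k+tU)\,\mathbf 1[T\le t<2T]\big].$$

The blocks are independent, and $a_T^2R_T\ge3\cdot10^6k/\varepsilon$. Summing over levels gives
$$\mathrm{Var}(\hat\mu)\le\frac{2\varepsilon}{10^6k}\,\mathbb E\big[Y(k+tU)\,\mathbf 1[t\le D]\big]\le\frac{4\varepsilon\mu_D}{10^6}.$$
The last step holds because, given $(u,v)$, the score is independent of $t$ and $\mathbb E[t\,\mathbf 1[t\le D]]\le(k/U)\Pr[t\le D]$. Chebyshev's inequality finishes the proof. $\square$

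For a large constant $k$, the bias from using $(\hat r,\hat c)$ in place of $(r,c)$ is small.

**Lemma 3.3.** *There is an absolute constant $k_0$ such that, for $k=k_0$ and $h=f$,*
$$0.99\,\Phi-2k_0/D\le\mu_D\le1.01\,\Phi.$$

*Proof.* Fix a pair, and let $\zeta=1-c$ and $\eta=1/200$. We first show that for a sufficiently large constant $k$,
$$|\mathbb E f(\hat r,\hat c)-f(r,c)|\le\eta\zeta.\tag{4}$$

Write $f=3r/2+\psi$. If $c\ge1/2$, then $\psi=r^2$. Otherwise $|\psi|\le1$ by (2). Thus $|\psi(r,c)|\le4(1-c)^2$ on the whole triangle. Since $\mathbb E\hat r=r$ and $\mathbb E(1-\hat c)^2\le\zeta^2+\zeta/k$, the left side of (4) is at most $8\zeta^2+4\zeta/k$. This proves (4) when $\zeta\le\eta/16$ and $k\ge8/\eta$. Because $f$ is Lipschitz, the left side is also $O(k^{-1/2})$. For large $k$, this covers $\zeta>\eta/16$.

Now $\mathbb E[A\zeta]=2J\le2\Phi$, so (4) gives $|\mathbb E[Y]-\Phi|\le0.01\Phi$. Finally, Markov's inequality and (1) give
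$$0\le\mathbb E[Y]-\mu_D\le2\,\mathbb E[Ak/(UD)]\le2k/D.\qquad\square$$

Taking $D=\Theta(1/\varepsilon)$ will give the $O(\varepsilon^{-3/2})$ tester. For smaller $\delta$ we use a smaller $D$, and we need a second test for the cost that this truncation hides.

### 3.3 DETECTING THE COST AT LOW DEGREES

For $k=1$ and $h(r,c)=r$, the quantity $\mu_D$ equals
$$J_D=\mathbb E\big[A\cdot r\cdot(1-(1-U)^D)\big]\le J.$$
In an $(a,D)$-block, call $(u_i,v_j)$ *flagged* if it is positive, has a hit, and its first hit lies outside $N(u_i)$. Each pair is flagged with probability $J_D$.

**Lemma 3.4.** *Suppose that $\mathrm{dist}(G)\ge\varepsilon$ and $J_D\le0.024\varepsilon$. If $a\le D$ and $a^2D\varepsilon^2\ge4\cdot10^4$, then an $(a,D)$-block contains a flagged pair with probability at least $1/15$.*

*Proof.* Call $(u,v,w)$ *bad* if $A(u,v)=A(v,w)=1$ and $A(u,w)=0$. Call a bad triple *light* if $U(u,v)\le1/D$ and $d(w)\le2/D$. Let $\beta$ be the probability that a uniform triple is light. We have
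$$J=\mathbb E\big[\mathbf 1[(u,v,w)\text{ is bad}]/U(u,v)\big].$$
Four classes cover the bad triples, and we bound their contributions to $J$.

- Triples with $U(u,v)>1/D$ contribute at most $2J_D$, because $1-(1-U)^D\ge1/2$ for them.
- Consider triples with $U(u,v)\le1/D$ and $d(w)>2/D$. Bound $1/U(u,v)$ by $1/d(v)$ and average over $u$. Their contribution is then at most the probability that $(v,w)$ is positive with $d(v)\le1/D$ and $d(w)>2/D$. Such a pair has $r(v,w)\ge1/2$ and $U(v,w)>1/D$, so this probability is at most $4J_D$.
- Triples with $U(u,v)\le\varepsilon/40$ contribute at most $\mathbb E[A\cdot\mathbf 1[d(u)\le\varepsilon/40]]\le\varepsilon/40$.
- The remaining triples are light and contribute at most $40\beta/\varepsilon$.

By (3), $0.198\varepsilon\le0.144\varepsilon+0.025\varepsilon+40\beta/\varepsilon$. Hence $\beta\ge\varepsilon^2/2000$.

Let $Z$ count the index triples $(i,j,t)$ for which $(u_i,v_j,w_t)$ is light. Then $\lambda:=\mathbb E[Z]=a^2D\beta\ge20$.

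A light triple is a positive path whose three vertices all have $d\le2/D$. Fix the vertices of one light index triple. Consider another index triple that differs from it in exactly $\ell\in\{1,2\}$ coordinates, and expose its new vertices outward along the path from a shared vertex. For this triple to be light, each new vertex must fall in a neighborhood of density at most $2/D$. This has probability at most $(2/D)^\ell$, and there are at most $3D^\ell$ such index triples. Index triples that differ in all coordinates are independent. Therefore
$$\mathbb E[Z^2]\le\lambda^2+(1+6+12)\lambda\le2\lambda^2.$$

Let $Z'\le Z$ count the light index triples in which $w_t$ is the first hit of $(u_i,v_j)$. Each of them gives a flagged pair. We have $\mathbb E[Z']\ge(1-1/D)^{D-1}\lambda\ge\lambda/e$. By Cauchy–Schwarz,
$$\Pr[Z'>0]\ge\frac{(\lambda/e)^2}{2\lambda^2}>\frac1{15}.\qquad\square$$

### 3.4 THE TESTER

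---

**Algorithm 2. A non-adaptive $(\delta,\varepsilon)$-tester**

**Input:** The graph $G$; parameters $\varepsilon$ and $\delta\le\varepsilon/5$.

1. If $\delta>10^{-4}\varepsilon$, run Algorithm 1 with $k=k_0$, $h=f$ and the least admissible $D\ge1000k_0/\varepsilon$. Return "NO" if $\hat\mu\ge0.478\varepsilon$, and "YES" otherwise.
2. Otherwise, replace $\delta$ by $\max(\delta,10^{-4}\varepsilon^{4/3})$. Let $a=\lfloor1/(100\sqrt\delta)\rfloor$, and take the least admissible $D\ge2\cdot10^9\delta/\varepsilon^2$.
3. Run Algorithm 1 with $k=1$, $h(r,c)=r$ and this $D$. Also query $45$ independent $(a,D)$-blocks.
4. Return "NO" if $\hat\mu\ge0.012\varepsilon$ or one of the $45$ blocks contains a flagged pair. Otherwise return "YES".

---

*Proof of Theorem 1.* A clusterable graph gives $\hat\mu=0$ and has no flagged pairs, so it is always accepted.

**Case 1 ($\delta>10^{-4}\varepsilon$).** We apply (3) and Lemma 3.3. If $\mathrm{dist}(G)\le\varepsilon/5$, then
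$$\mu_D\le1.01\cdot\tfrac{37}{80}\varepsilon<0.468\varepsilon.$$
If $\mathrm{dist}(G)\ge\varepsilon$, then
$$\mu_D\ge(0.99\cdot0.495-0.002)\varepsilon>0.488\varepsilon.$$
By Lemma 3.2, the answer is correct with probability at least $0.96$. The complexity is $O(\varepsilon^{-3/2})=O(\sqrt\delta/\varepsilon^2)$.

**Case 2 ($\delta\le10^{-4}\varepsilon$).** Step 2 can only increase $\delta$, and afterwards $10^{-4}\varepsilon^{4/3}\le\delta\le10^{-4}\varepsilon$. Hence
$$\frac1{200\sqrt\delta}\le a\le\varepsilon^{-2/3}\le D\qquad\text{and}\qquad a^2D\varepsilon^2\ge5\cdot10^4.$$

Suppose that $\mathrm{dist}(G)\le\delta$. Then $J_D\le3\delta\le0.0003\varepsilon$, so the estimate causes rejection with probability at most $0.04$. A flagged pair appears with probability at most $45a^2\cdot3\delta<0.02$.

Suppose that $\mathrm{dist}(G)\ge\varepsilon$. If $J_D>0.024\varepsilon$, the estimate causes rejection with probability at least $0.96$. Otherwise Lemma 3.4 applies, and the probability that no block has a flagged pair is at most $(14/15)^{45}<0.05$.

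Since $D=O(\delta/\varepsilon^2)=O(1/\varepsilon)$, the complexity is $O(\sqrt D/\varepsilon+aD)=O(\sqrt\delta/\varepsilon^2)$. In terms of the original $\delta$, this is $O(\varepsilon^{-4/3}+\sqrt\delta/\varepsilon^2)$. $\square$

## 4 DISCUSSION AND CONCLUSION

Theorems 1 and 2 determine the non-adaptive complexity of testing clusterability up to a constant factor whenever $\varepsilon/\delta\ge5$. The constants were chosen to keep the proofs short, and we make no claim about practical performance.

Our upper bound does not cover all smaller ratios. The approach of Bonchi et al. (2013) handles any fixed ratio above $3$ with $O(\varepsilon^{-2})$ queries, whereas Lemma 3.1 loses a factor of $37/8$. We do not know the smallest ratio for which $O(\varepsilon^{-3/2})$ non-adaptive queries suffice.

## A PROOF OF LEMMA 3.1

The quantity $n^2\Phi$ is the sum of $f$ over all positive ordered pairs. For such a pair $(u,v)$, put
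$$x=\frac{|N(v)\setminus N(u)|}{|N(u)|}=\frac r{1-r},\qquad\gamma(u,v)=\frac{|N(u)\cap N(v)|}{|N(u)|}=\frac c{1-r}\le1.$$

**The inequality $\mathsf{OPT}\le n^2\Phi$.** We construct a random clustering. Draw an infinite sequence $z_1,z_2,\dots$ of independent uniform vertices. Place $u$ in the class $B_t$, where $t$ is the first index with $z_t\in N(u)$. The *leader* of $B_t$ is $w=z_t$, and $B_t\subseteq N(w)$. Each class is then treated as follows.

- If at least two of the terms $z_1,\dots,z_{t-1}$ lie in $N(w)$, *dissolve* $B_t$ into singletons. Charge each $u\in B_t$ the amount $|N(u)\cap N(w)|/2$.
- Otherwise, make $u\in B_t$ a singleton if $|N(u)\cap N(w)|<|N(w)\setminus N(u)|/2$, and let the other vertices of $B_t$ form one cluster. Charge each $u\in B_t$ the smaller of these two quantities.

The charges cover all disagreements inside $B_t$. In the first case, each $(+)$ edge receives $1/2$ from each endpoint. In the second, each cut $(+)$ edge receives $1$ from a singleton endpoint, and each uncut $(-)$ edge receives $1/2$ from each endpoint.

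Fix a positive pair $(u,w)$. The vertex $u$ has leader $w$ with probability $1/|N(u)|$. When it does, its class is dissolved exactly if the first two terms of the sequence that lie in $N(u)\cup N(w)$ both avoid $N(u)$. That event has probability $r^2$ and is independent of the value of the first term in $N(u)$. The expected charge to $u$ under leader $w$ is therefore
$$\frac{(1-r^2)\min(r/2,c)+r^2c/2}{1-r}=(1+r)\min(r/2,c)+\frac{\gamma r^2}2\le g(r,c).$$

The only other disagreements are $(+)$ edges between different classes. An edge $uv\in E^+$ joins different classes with probability $r(u,v)+r(v,u)$. So the expected cost is at most the sum of $r+g$ over positive pairs, which is $n^2\Phi$.

**The inequality $n^2\Phi\le\frac{37}8\mathsf{OPT}$.** Let $m=\min(x/2,1)$. We use two bounds on $g$:
$$g\le\gamma+r/2\qquad\text{and}\qquad g\le\tfrac98m.\tag{5}$$
The first holds because $(1+r)c=(1-r^2)\gamma$. The second follows from (2), because $r/2+r^2=\frac x2(1-r)(1+2r)\le\frac9{16}x$.

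Fix an optimal clustering with $P$ cut $(+)$ edges and $Q$ uncut $(-)$ edges. Let $C(v)$ be the cluster of $v$, and put
$$N_{\rm in}(v)=N(v)\cap C(v),\qquad N_{\rm out}(v)=N(v)\setminus C(v),\qquad e(v)=|C(v)\setminus N(v)|.$$
Then $\sum_v|N_{\rm out}(v)|=2P$ and $\sum_ve(v)=2Q$.

Consider a positive pair $(u,v)$ inside a cluster. Let $b_{\rm in}=|N_{\rm in}(v)\setminus N(u)|\le e(u)$ and $b_{\rm out}=|N_{\rm out}(v)\setminus N(u)|$. The definition of $m$ gives
$$m\,(|N(u)|+b_{\rm in})\le b_{\rm out}/2+(1/2+m)\,b_{\rm in}.$$
Since $|N(u)|+b_{\rm in}\ge|N_{\rm in}(v)|$, it follows that
$$m\le\frac{b_{\rm out}}{2|N_{\rm in}(v)|}+\Big(\frac12+m\Big)\frac{b_{\rm in}}{|N(u)|}.$$
Also, $|N(u)\cup N(v)|=(1+x)|N(u)|\ge(1+2m)|N(u)|$, so
$$r\le\frac{b_{\rm out}}{|N(v)|}+\frac1{1+2m}\cdot\frac{b_{\rm in}}{|N(u)|}.$$
The function $\frac1{1+2m}+\frac98(\frac12+m)$ is convex, and it is less than $9/4$ at both $m=0$ and $m=1$. With (5), we obtain
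$$f\le\frac{b_{\rm out}}{|N(v)|}+\frac9{16}\cdot\frac{|N_{\rm out}(v)|}{|N_{\rm in}(v)|}+\frac94\cdot\frac{e(u)}{|N(u)|}.$$

Sum this over all positive pairs inside clusters. The second and third terms total at most $\frac98P+\frac92Q$. Exchanging the order of summation, the first terms total
$$\sum_v\sum_{z\in N_{\rm out}(v)}\frac{|N_{\rm in}(v)\setminus N(z)|}{|N(v)|}\le2P-\Gamma,\qquad\text{where }\ \Gamma=\sum_v\sum_{z\in N_{\rm out}(v)}\gamma(v,z).$$

For a positive pair $(v,z)$ between clusters, (5) gives $f\le\frac32r(v,z)+\gamma(v,z)$. Since $r(v,z)+r(z,v)\le1$, these pairs total at most $\frac32P+\Gamma$. Altogether,
$$n^2\Phi\le\Big(\frac98+2+\frac32\Big)P+\frac92Q\le\frac{37}8\mathsf{OPT}.\qquad\square$$

## B A LOWER BOUND FOR NON-ADAPTIVE TESTERS

Both lower bounds use the following random graphs. Take finitely many *groups* $b$ with masses $p_b$ summing to $1$, and give each group a *status*, good or bad. Every vertex independently picks a group according to these masses, and a uniform side in $\{0,1\}$.

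- Inside a good group, an edge is $(+)$ exactly when its endpoints are on the same side.
- Inside a bad group, an edge is $(+)$ exactly when its endpoints are on different sides.
- All edges between groups are $(-)$.

**Lemma B.1.** *As $n\to\infty$, $\mathrm{dist}(G)$ converges in probability to $\frac12\sum_{b\text{ bad}}p_b^2$.*

*Proof.* The optimal cost is additive over groups, and good groups cost nothing. In a bad group with sides of sizes $n_0,n_1$, the partition into singletons costs $n_0n_1$. A cluster with $i$ and $j$ vertices from the two sides saves $ij-\binom i2-\binom j2\le(i+j)/2$. So the optimal cost of the group is $n_0n_1-O(n)$. The law of large numbers gives the claim. $\square$

To prove Theorem 2, fix the coins of the tester. Its queries then form a fixed graph $H$, and we may assume that $H$ has exactly $q$ edges. We give a YES model and a NO model whose answer distributions on every such $H$ are within total variation distance $0.11$. By Lemma B.1, each model will satisfy its promise with probability $1-o(1)$. Averaging over the coins then contradicts success probability $2/3$.

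Let $\chi$ be the assignment of groups to vertices. Let $F(\chi)\subseteq H$ consist of the queried edges whose endpoints are in the same group. Given $\chi$, all answers outside $F(\chi)$ are $(-)$, and different components of $F(\chi)$ have independent answers. Two kinds of components matter.

- On a tree, the answers are independent uniform signs, whatever the status.
- On a triangle, the answers are uniform subject to a parity condition. The number of $(+)$ answers is odd in a good group and even in a bad group.

We also need two counts. First, $H$ has at most $(2q)^{\ell/2}/(2\ell)$ cycles of length $\ell$. Indeed, the squares of its adjacency eigenvalues sum to $2q$, so it has at most $(2q)^{\ell/2}$ closed walks of length $\ell$. Second, $H$ has at most $2q^2$ *paws* (triangles with a pendant edge). Indeed, a paw is determined by its oriented pendant edge and the triangle edge disjoint from it.

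**Case 1 ($\delta<16\varepsilon^{4/3}$).** It suffices to prove the $\Omega(\varepsilon^{-4/3})$ bound of Goldreich & Ron (2011), which we include for completeness. Use $\lfloor1/(3\varepsilon)\rfloor$ groups of equal mass $p\in[3\varepsilon,6\varepsilon]$. All are good in the YES model and all are bad in the NO model. The YES graph is clusterable, and the NO distance tends to $p/2>\varepsilon$.

If $q\le p^{-4/3}/8$, then $F(\chi)$ contains a cycle with probability at most
$$\sum_{\ell\ge3}(2q)^{\ell/2}p^{\ell-1}/6\le(2q)^{3/2}p^2/3\le1/24.$$
When $F(\chi)$ is a forest, the two answer distributions coincide.

**Case 2 ($\delta\ge16\varepsilon^{4/3}$).** Let $K=\lceil6\varepsilon/\delta\rceil\le7\varepsilon/\delta$. Then $5\varepsilon(K^3+K)\le3430\,\varepsilon^4/\delta^3<1$. Set
$$M=\Big\lfloor\frac1{5\varepsilon(K^3+K)}\Big\rfloor\ge1,\qquad p=\frac1{M(K^3+K)}\in[5\varepsilon,10\varepsilon],\qquad\rho=Kp.$$
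Use $M$ *large* groups of mass $\rho$ and $MK^3$ *small* groups of mass $p$. In the YES model exactly the large groups are bad, and in the NO model exactly the small groups are bad. The limiting distances are, respectively,
$$\tfrac12M\rho^2\le\frac p{2K}<\delta\qquad\text{and}\qquad\tfrac12MK^3p^2\ge\frac p4>\varepsilon.$$

The masses are chosen so that three vertices are as likely to share a large group as to share a small one. Both probabilities equal
$$\sigma:=M\rho^3=MK^3p^3\le p^2.$$
Let $z=q^2\sigma\rho=Mq^2\rho^4$, and suppose that $z\le1/100$. Then $q\rho^2\le1/10$, so $\sqrt{2q}\,\rho\le1/2$. We show that the total variation distance is at most $11z$.

Call $\chi$ *tame* if every component of $F(\chi)$ is a tree or a triangle. If $\chi$ is not tame, then $F(\chi)$ contains a paw or a cycle of length at least $4$. Any $\ell\ge3$ given vertices share a group with probability at most $2\sigma\rho^{\ell-3}$. Hence
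$$\Pr[\chi\text{ is not tame}]\le4q^2\sigma\rho+\sum_{\ell\ge4}\frac{(2q)^{\ell/2}}8\cdot2\sigma\rho^{\ell-3}\le6z.\tag{6}$$

The *record* of a tame $\chi$ consists of $F(\chi)$ and the status of each triangle component. As noted above, the record determines the distribution of the answers. We compare the records of the two models by a switching operation.

Given a tame $\chi$, obtain $\chi'$ by moving each triangle component, as a whole, to an independent uniform group of the opposite size. Call $(\chi,\chi')$ *valid* if $\chi$ is tame and $F(\chi')=F(\chi)$.

**Claim B.2.** *The pair $(\chi,\chi')$ is valid with probability at least $1-11z$. The reverse of a valid pair is valid and has the same probability.*

*Proof.* We may sample in advance, for every triangle of $H$, an independent uniform large group and small group to serve as its possible destinations. Switching removes no edge of $F(\chi)$. It can create an edge in two ways.

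First, a triangle component may move to the group of an $H$-neighbor that did not move. The triangle and the neighbor form a paw. For a fixed paw, this has probability at most $\sigma\rho+\sigma p\le2\sigma\rho$. The total is at most $4z$.

Second, two triangle components may move to the same group. For two fixed disjoint triangles, this has probability at most $2\sigma^2/M$. There are at most $\frac12\big((2q)^{3/2}/6\big)^2=q^3/9$ pairs of triangles. The total is at most $q^3\sigma^2/M=z\,q\rho^2\le z$. Together with (6), this proves the first assertion.

In a valid pair, $\chi'$ is tame and has the same triangle components as $\chi$, so the reversed pair is valid. The probability of a pair is a product of factors for the unmoved vertices and the moved triangles. An unmoved vertex contributes the same factor in both directions. A triangle moving from a given small group to a given large group contributes $p^3/M$. The reverse move contributes $\rho^3/(MK^3)$, which is equal. $\square$

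In a valid pair, the YES record of $\chi$ equals the NO record of $\chi'$. For every set $\mathcal R$ of records, Claim B.2 therefore gives
$$\Pr[\text{valid, and the YES record of }\chi\text{ is in }\mathcal R]=\Pr[\text{valid, and the NO record of }\chi\text{ is in }\mathcal R].$$
The two answer distributions thus have a common part of mass at least $1-11z$, so their distance is at most $0.11$.

A tester must therefore have $z>1/100$. Since $\sigma\rho\le Kp^3\le7000\,\varepsilon^4/\delta$, this means $q\ge\sqrt\delta/(840\,\varepsilon^2)$. In Case 2 this term dominates $\varepsilon^{-4/3}$ up to a constant, which completes the proof of Theorem 2. $\square$

## C A LOWER BOUND FOR CANONICAL TESTERS

We prove Theorem 3 using the model of Appendix B with random masses. Let
$$M=\lfloor1/(10\varepsilon)\rfloor\ge1/(20\varepsilon),\qquad K=2000\,\varepsilon/\delta,\qquad L=\lceil\log_2(1/\varepsilon)\rceil.$$
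For integers $-L\le i\le L$, put
$$x_i=1+Ki^2,\qquad\nu_i=x_i^{-3}\binom{2L}{L+i}\Big/\binom{2L}L.$$
Let $I$ be a random index with $\Pr[I=i]$ proportional to $\nu_i$. Since $\nu_0=1$, we have $\Pr[I=i]\le x_i^{-3}$.

Each of $M$ groups draws an independent copy $I_b$ of $I$. It receives mass $x_{I_b}/W$, where $W=\sum_bx_{I_b}\ge M$. The bad groups are those with odd index in the YES model, and those with even index in the NO model.

**The distances.** Let $B=\sum_{b:I_b\ne0}x_{I_b}^2$. Then $\mathbb E[B]\le M\sum_{i\ne0}1/(Ki^2)\le4M/K$. With probability at least $0.96$, therefore, $B\le100M/K\le M/2$.

On this event, $W\le3M/2$ and at least $M/2$ groups have index $0$. By Lemma B.1, the limiting YES distance is at most $B/(2M^2)\le\delta/2$. The limiting NO distance is at least $1/(9M)>\varepsilon$. There are finitely many possible mass vectors, so for large $n$ each model satisfies its promise with probability at least $0.95$. The acceptance probabilities of a tester in the two models must then differ by more than $0.2$.

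**The view of the tester.** Suppose that the tester samples $s$ vertices. Its view is a graph on $s$ vertices drawn from the same model. Put $\theta=10s/M$. Given the indices, let group $b$ receive an independent number $N_b\sim\mathrm{Poisson}(\theta x_{I_b})$ of points.

The total number of points is Poisson with mean at least $10s$, so it is below $s$ with probability at most $e^{-5s}<0.01$. Otherwise, the first $s$ points in a random order have independent groups with the required masses.

A group with at most two points produces the same label distribution under either status. Up to error $0.01$, the view can thus be generated, in the same way in both models, from $M$ independent *summaries*. The summary of group $b$ is $N_b$, together with the status of $b$ if $N_b\ge3$.

Let $m_j=\mathbb E[(-1)^Ix_I^j]$. Expanding the exponential, the total variation distance between the two laws of one summary is
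$$\sum_{t\ge3}\Big|\mathbb E\Big[(-1)^Ie^{-\theta x_I}\frac{(\theta x_I)^t}{t!}\Big]\Big|\le\sum_{j\ge3}\frac{(2\theta)^j}{j!}\,|m_j|.\tag{7}$$

The finite difference $\sum_i(-1)^i\binom{2L}{L+i}P(i)$ vanishes for every polynomial $P$ of degree less than $2L$. Taking $P(i)=x_i^{j-3}$ shows that $m_j=0$ for $3\le j\le L+2$. For larger $j$, we use $|m_j|\le(2KL^2)^j$ and $j!\ge(j/e)^j$. If $4e\theta KL\le1/2$, then (7) is at most
$$\sum_{j\ge L+3}(4e\theta KL)^j\le2^{-L-2}\le\varepsilon/4.$$

The two views would then be within distance $M\varepsilon/4+0.02<0.05$, which is impossible for a tester. Hence $\theta>1/(8eKL)$, and
$$s>\frac M{80eKL}=\Omega\Big(\frac{\delta}{\varepsilon^2\log(1/\varepsilon)}\Big).\qquad\square$$
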